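# Efficient Estimation with Known Marginals over the Whole Range of Moderate Deviations, under Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a law on a product of $d\ge2$ countably generated spaces whose $d$ marginals are known, and let $h$ be square integrable under every law with these marginals. From an iid sample we construct one estimator of $Ph=\int h\,dP$, not depending on a confidence level, that obeys a sub-Gaussian deviation inequality for every $n$ and $P$. If the efficient variance $\sigma^2$ is positive, then for all $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$, an error larger than $\varepsilon_n$ has probability $\exp\{-(1+o(1))n\varepsilon_n^2/(2\sigma^2)\}$. This exponent is locally minimax. No exponential moment, smoothness or lower bound on $P$ is required. Up to subtraction of an additive function, the moment condition is necessary even for root-$n$ consistency throughout the model. The results extend to VC classes whose envelope satisfies the same condition.

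*AMS subject classifications.* Primary 62G05, 60F10; secondary 62G20, 60F17.

*Key words and phrases.* Known marginals, calibration, moderate deviations, Bahadur efficiency, heavy tails.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a sample from a law $P$ with known marginals $F$ and $G$, and let $Ph$ be the quantity of interest. Bickel, Ritov and Wellner (1991), henceforth BRW, estimate it by adjusting a growing contingency table to the marginals. Their Theorem 1 assumes $Ph^2<\infty$, conditions on the table, and

$$P(A\times B)\ge\alpha F(A)G(B)\quad\text{for all }A,B\text{ and some }\alpha>0. \tag{P3}$$

It states that the estimator is asymptotically linear. The limiting variance $\sigma_h^2(P)$ is the squared distance in $L_2(P)$ from $h$ to the functions $u(x)+v(y)$, and it is the smallest possible for a regular estimator.

A limit law describes errors of order $n^{-1/2}$, that is, a fixed confidence level. We ask whether one estimator can have the tails of the efficient normal law at all larger vanishing scales:

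$$\frac1{n\varepsilon_n^2}\log\Pr(|T_n-Ph|>\varepsilon_n)\to-\frac1{2\sigma_h^2(P)}
\quad\text{whenever }\varepsilon_n\to0,\ n\varepsilon_n^2\to\infty. \tag{1.1}$$

If $h$ has a polynomial upper tail, the BRW estimator fails (1.1). So does every estimator that remains consistent when the marginals are allowed to vary. Both facts are shown in Section 4.

We prove that (1.1) is nevertheless attainable at every $P$, without (P3), provided $h$ is square integrable under every law with the given marginals. Knowledge of the marginals thus does more than reduce a variance: it makes exponentially small error probabilities possible for heavy-tailed $h$. The result comes from a finite-sample inequality (Theorem 1) and a matching lower bound (Theorem 2). The estimator retains the BRW expansion (Theorem 3). The moment condition is necessary, up to additive functions (Theorem 4).

Later work on known marginals has concentrated on limit laws and mean squared errors. Peng and Schick (2002) use least squares and Wang and Peng (2023) use empirical likelihood, both under (P3). Portier and Segers (2019) treat a growing number of general control variates under a leverage condition. For raking on finite partitions, Albertus and Berthet (2019) give Gaussian approximations, and Liu, Mehta, Pal and Harchaoui (2024) bound the mean squared error. Berrett (2024) obtains efficient estimators for bounded smooth $h$ when the marginals are observed through auxiliary samples. We know of no earlier result of the form (1.1) for this model.

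Efficiency measured by tail probabilities goes back to Bahadur (1960); see also Kallenberg (1983) and Puhalskii and Spokoiny (1998). Otsu (2011) studies moderate deviations under finitely many moment restrictions. For an unrestricted mean, Catoni (2012) and Lee and Valiant (2021) reach the Gaussian constant with estimators that depend on the confidence level. Devroye, Lerasle, Lugosi and Oliveira (2016) show that such dependence is unavoidable if only finiteness of the variance is known. They remove it under a kurtosis bound, keeping the Gaussian constant over a restricted range of levels. In (1.1) the estimator does not depend on the level, the range is complete, and the variance involves an unknown infinite-dimensional projection.

Several ingredients are borrowed. Our weights are ridge calibration weights [Guggemos and Tillé (2010)]. Their duality with kernel ridge regression is familiar from Oates, Girolami and Chopin (2017) and Hirshberg, Maleki and Zubizarreta (2019). Taking the ridge parameter to be the square root of a gradient norm is a device from regularized Newton methods [Mishchenko (2023)]. Trimming is a standard route to sub-Gaussian bounds [Lugosi and Mendelson (2021)]. What is specific to the present argument is that both the ridge parameter and the amount of trimming respond to the disagreement between the sample and the known marginals. This lets a single estimator serve all confidence levels.

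## 2. The estimator

Let $F_1,\dots,F_d$ be known laws on countably generated measurable spaces $\mathbb X_1,\dots,\mathbb X_d$. Let $\mathbf P$ be the set of all laws of $Z=(X^{(1)},\dots,X^{(d)})$ with these marginals, and let $P_*$ be their product. We observe $Z_1,\dots,Z_n$, iid $P\in\mathbf P$. Write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

Let $\Pi_P$ be the projection in $L_2(P)$ on the closure of the additive functions $\sum_i u_i(x_i)$, $u_i\in L_2(F_i)$. Set

$$\tilde l_h=h-\Pi_Ph,\qquad \sigma_h^2(P)=P\tilde l_h^{\,2}.$$

The estimator has two ingredients, neither depending on $n$ or $P$. The first is a collection of measurable maps $e_i$ from $\mathbb X_i$ into separable Hilbert spaces. Put $e(z)=(e_1(x_1),\dots,e_d(x_d))$, an element of the direct sum $\mathbb K$ of these spaces.

**(E)** We have $\|e(z)\|_{\mathbb K}\le\frac12$. For each $i$, $\int e_i\,dF_i=0$, and the functions $\langle a,e_i(\cdot)\rangle$ are dense among the mean zero elements of $L_2(F_i)$.

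Such maps always exist. If $A_1,A_2,\dots$ is a generating algebra of $\mathbb X_i$, take

$$e_i(x)=(2\sqrt d)^{-1}\bigl(2^{-j}\{1_{A_j}(x)-F_i(A_j)\}\bigr)_{j\ge1}\in\ell_2 .$$

For $a\in\mathbb K$ we write $a(z)=\langle a,e(z)\rangle$. This is an additive function with mean zero under every $P\in\mathbf P$.

The second ingredient is a measurable function $D\ge0$.

**(D)** $PD\le1$ for every $P\in\mathbf P$.

Define

$$\mu_n=\mathbb P_ne,\qquad\Gamma_n=\mathbb P_n(e\otimes e),\qquad\lambda_n=\|\mu_n\|_{\mathbb K}^{1/2},$$

$$\hat a=-(\Gamma_n+\lambda_n)^{-1}\mu_n,\qquad w(z)=1+\hat a(z), \tag{2.1}$$

with $\hat a=0$ if $\mu_n=0$. Then $\|\hat a\|_{\mathbb K}\le\lambda_n$ and $\frac12\le w\le\frac32$. For $\lambda_n>0$, the vector of weights $w(Z_l)$ is $\{I+\mathbf K/(n\lambda_n)\}^{-1}\mathbf 1$, where $\mathbf K_{lm}=\langle e(Z_l),e(Z_m)\rangle$.

Next, discard observations in decreasing order of $D(Z_l)$, breaking ties by index, until the remaining values sum to at most $2n$. Let $N$ be the number discarded and $J$ the set of remaining indices. The estimator is the probability measure

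$$\hat P_n=\frac{\sum_{l\in J}w(Z_l)\delta_{Z_l}}{\sum_{l\in J}w(Z_l)}\quad\text{if }N\le n/2,\qquad \hat P_n=P_*\quad\text{otherwise}. \tag{2.2}$$

All function classes are taken to be countable. For a class $\mathcal H$, write $\|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\nu h|$. The deviation bounds use the following condition, with $\sup\varnothing=0$.

**(H)** $\mathcal H$ has a measurable envelope $H$ with $H^2\le D$, and
$$\tau(L)=\sup_{z:\,H(z)>L}H^2(z)/D(z)\to0\quad\text{as }L\to\infty.$$

By Lemma 1, if $PH^2<\infty$ for every $P\in\mathbf P$, then (D) and (H) hold for some $D$ after $\mathcal H$ is multiplied by a positive constant. For a class bounded by 1, take $D=1$; then nothing is discarded.

Three quantities enter the bound. The first is a penalized version of the efficient variance,

$$\sigma_h^2(P,\Lambda)=\min_{a\in\mathbb K}\{\operatorname{Var}_P(h-a)+\Lambda\|a\|_{\mathbb K}^2\},\qquad\Lambda>0.$$

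By (E) it decreases to $\sigma_h^2(P)$ as $\Lambda\downarrow0$. As a function of $h$, $\sigma_h(P,\Lambda)$ is a seminorm dominated by the standard deviation. Write $\sigma_{\mathcal H}$ for the supremum over $h\in\mathcal H$. The other two quantities are

$$\omega(r)=(r\wedge1)^{1/4}+\inf_{L>0}\Bigl\{Lr+\frac{\tau(L)}{Lr}\Bigr\},\qquad
\kappa_P(\mathcal H)=\sup_nE\sup_{h\in\mathcal H}\Bigl|\frac1{\sqrt n}\sum_{l=1}^n\xi_lh(Z_l)\Bigr|,$$

where the $\xi_l$ are standard normal variables, independent of each other and of the data.

Taking $L$ proportional to $1/r$ shows that $\omega\le3$ and that $\omega(r)\to0$ as $r\to0$. Under (D) and (H), $\kappa_P\le1$ for a single function. It is bounded uniformly in $P$ for a VC-subgraph class and finite for a $P$-Donsker class [van der Vaart and Wellner (1996), Chapters 2.3, 2.6 and 2.9]. Throughout, $C$ denotes an absolute constant that may change between occurrences.

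**THEOREM 1.** *Assume* (E), (D) *and* (H). *For every $P\in\mathbf P$, $n\ge1$ and $t\ge1$, with $r=\sqrt{2t/n}$,*

$$\Pr\Bigl\{\|\hat P_n-P\|_{\mathcal H}>\bigl[\sigma_{\mathcal H}(P,\sqrt r)+C\omega(r)\bigr]\sqrt{\frac{2t}n}+\frac{C\kappa_P(\mathcal H)}{\sqrt n}\Bigr\}\le5e^{-t}. \tag{2.3}$$

*In particular,*

$$\Pr\bigl\{\sqrt n\|\hat P_n-P\|_{\mathcal H}>C(\sqrt t+\kappa_P(\mathcal H))\bigr\}\le5e^{-t}. \tag{2.4}$$

**THEOREM 2.** *Assume* (E), (D) *and* (H). *Let $P_0\in\mathbf P$ satisfy $\kappa_{P_0}(\mathcal H)<\infty$, and put $\sigma=\sigma_{\mathcal H}(P_0)$. Let $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. Interpret $1/0$ as $\infty$.*

(i) *Under $P_0$,*

$$\frac1{n\varepsilon_n^2}\log\Pr(\|\hat P_n-P_0\|_{\mathcal H}>\varepsilon_n)\to-\frac1{2\sigma^2}.$$

(ii) *Let $\mathbf P_n$ be the total variation ball in $\mathbf P$ about $P_0$ of radius $u_n$, where $u_n\to0$ and $u_n/\varepsilon_n\to\infty$. For any estimators $T_n(h)$,*

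$$\liminf_n\frac1{n\varepsilon_n^2}\log\sup_{P\in\mathbf P_n}\Pr\nolimits_P\Bigl(\sup_{h\in\mathcal H}|T_n(h)-Ph|>\varepsilon_n\Bigr)\ge-\frac1{2\sigma^2}.$$

*If $\sup_{P\in\mathbf P}\kappa_P(\mathcal H)<\infty$, then for $T_n(h)=\hat P_nh$ the limit exists and equality holds.*

The next result needs a second moment only at the true law.

**THEOREM 3.** *Assume* (E) *and* (D). *For every $P\in\mathbf P$ and $h\in L_2(P)$,*

$$\sqrt n(\hat P_nh-Ph)=\frac1{\sqrt n}\sum_{l=1}^n\tilde l_h(Z_l)+o_p(1). \tag{2.5}$$

*For every $P$-Donsker class $\mathcal H$, the process $\sqrt n(\hat P_n-P)$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight, centered Gaussian process with covariance $P(\tilde l_h\tilde l_{h'})$.*

For $h\in L_1(P_*)$, define

$$h^0=h-\sum_{i=1}^dE_{P_*}(h\mid X^{(i)})+(d-1)P_*h.$$

Whenever $h$ is also integrable under $P\in\mathbf P$, we have $Ph=Ph^0+P_*h$, and the last term is known.

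**THEOREM 4.** *Let $h$ be integrable under every $P\in\mathbf P$. The following are equivalent.*

(a) *$h^0\in L_2(P)$ for every $P\in\mathbf P$.*

(b) *Some estimator satisfies $\sqrt n(T_n-Ph)=O_p(1)$ at every $P\in\mathbf P$.*

(c) *The variance $\sigma_{h^0}^2(P)$ is defined at every $P\in\mathbf P$, and some estimator is, at every $P$, asymptotically normal and satisfies* (1.1)*, in both cases with this variance.*

**Remarks and further problems.**

1. *The moment condition.* For $d=2$, square integrability throughout $\mathbf P$ is equivalent to square integrability throughout the model (P3) for any fixed $\alpha\in(0,1)$. This is because $\alpha P_*+(1-\alpha)P$ satisfies (P3). For $h(x,y)=xy$, finite fourth moments of $F$ and $G$ suffice.

2. *Bahadur's order of limits.* Theorem 2(i) holds however slowly $\varepsilon_n\to0$. By a diagonal argument, it also holds when upper or lower limits in $n$ are taken at fixed $\varepsilon$, and then $\varepsilon\to0$.

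3. *The variance.* For a single $h$, the variance in (2.3) can be estimated at the same confidence level. This gives finite-sample confidence intervals; see Proposition 1.

4. *Nonlinear functionals.* Suppose $\Phi(Q)-\Phi(P_0)=(Q-P_0)h+o(\|Q-P_0\|_{\mathcal H})$, with $h\in\mathcal H$ and $\mathcal H$ as in Theorem 2. By (2.4) the remainder is negligible on the exponential scale. Hence $\Phi(\hat P_n)$ has the exponent $-1/(2\sigma_h^2(P_0))$.

5. *What is not settled.* We do not find the best exponent for a fixed $\varepsilon>0$, nor tail asymptotics finer than the logarithmic scale. The constant $C$ has not been optimized.

## 3. Proofs of Theorems 1 and 3

Write $\|\cdot\|_P$ for the $L_2(P)$ norm, $\Gamma=P(e\otimes e)$, and $\|\cdot\|$ for the operator norm on $\mathbb K$. For $g\in L_2(P)$ and $\Lambda>0$, let

$$g_\Lambda=(\Gamma+\Lambda)^{-1}P(ge)\in\mathbb K.$$

This element minimizes $\|g-a\|_P^2+\Lambda\|a\|_{\mathbb K}^2$. Therefore

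$$P\{(g-g_\Lambda)a\}=\Lambda\langle g_\Lambda,a\rangle\quad(a\in\mathbb K),\qquad\|g_\Lambda\|_{\mathbb K}\le\|g\|_P/\sqrt\Lambda. \tag{3.1}$$

Let $W$ be the isonormal Gaussian process on $L_2(P)$, and put $W_P(\mathcal G)=E\sup_{g\in\mathcal G}|W(g)|$.

We use three standard inequalities. The first is Gaussian symmetrization:

$$E\|\mathbb G_n\|_{\mathcal G}\le\sqrt{2\pi}\,E\sup_{g\in\mathcal G}\Bigl|n^{-1/2}\sum_l\xi_lg(Z_l)\Bigr|.$$

The second is the Sudakov–Fernique inequality: enlarging the increment variances of a centered Gaussian process cannot decrease its expected supremum.

The third is due to Bousquet (2002). Suppose the members of $\mathcal G$ are centered, bounded by $B$ and have variance at most $v^2$. Then, with probability at least $1-e^{-t}$, the variable $V=\|\mathbb P_n\|_{\mathcal G}$ is at most

$$EV+\sqrt{2t(v^2+2B\,EV)/n}+Bt/(3n).$$

With $r=\sqrt{2t/n}$, this implies

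$$\Pr(V>vr+2EV+Br^2)\le e^{-t}. \tag{3.2}$$

Suprema over $\Lambda$ and over balls of $\mathbb K$ reduce to countable suprema by continuity.

We state six lemmas and then deduce the theorems. The last lemma is used in Section 4, and all are proved in Section 5.

### The six lemmas

**LEMMA 1.** (i) *If a measure $\nu\ge0$ has marginals $\nu_i\le F_i$, then $\nu\le Q$ for some $Q\in\mathbf P$.*

(ii) *If $PH^2<\infty$ for every $P\in\mathbf P$, then $\sup_{P\in\mathbf P}P(H^21\{H>L\})\to0$ as $L\to\infty$. Moreover,* (D) *and* (H) *hold for some $D$ and a positive multiple of $H$.*

**LEMMA 2.** *Let $t\ge1$ and $r=\sqrt{2t/n}$.*

(i) *If $v$ is a measurable map into a separable Hilbert space with $\|v\|\le\frac12$, then*
$$E\|(\mathbb P_n-P)v\|\le1/(2\sqrt n),\qquad\Pr\{\|(\mathbb P_n-P)v\|>r\}\le e^{-t}.$$
*In particular, each of $\|\mu_n\|_{\mathbb K}$ and $\|\Gamma_n-\Gamma\|$ satisfies these bounds.*

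(ii) $\Pr(N>6t)\le e^{-t}$.

**LEMMA 3.** *Suppose $0<r\le1$, $\|\mu_n\|_{\mathbb K}\le r$ and $\|\Gamma_n-\Gamma\|\le r$. Put $\Lambda=\lambda_n\vee r\in[r,\sqrt r]$. For every $g\in L_2(P)$ with $Pg=0$,*

$$\bigl|\mathbb P_n(wg)-\mathbb P_n(g-g_\Lambda)-(\mathbb P_n-P)(\hat ag)\bigr|\le2r^{5/4}\|g\|_P.$$

**LEMMA 4.** *If $nr^2\ge1$ and $\mathcal G\subset L_2(P)$, then*

$$E\sup_{g\in\mathcal G,\ \Lambda\ge r}|\mathbb G_ng_\Lambda|\le CW_P(\mathcal G)\le C\kappa_P(\mathcal G).$$

**LEMMA 5.** *If $\mathcal G$ has envelope $G$, then*

$$E\sup_{g\in\mathcal G,\ \|a\|_{\mathbb K}\le1}|\mathbb G_n(ag)|\le C\{\kappa_P(\mathcal G)+\|G\|_P\}.$$

**LEMMA 6.** *Let $P\in\mathbf P$, $\|s\|_P=1$ and $E_P(s\mid X^{(i)})=0$ for all $i$. For small real $\delta$ there are $Q_\delta\in\mathbf P$ and positive functions $q_\delta$ such that $Q_\delta\ge q_\delta P$ and, as $\delta\to0$,*

$$\|q_\delta-1\|_\infty\to0,\qquad\|q_\delta-1-\delta s\|_P=o(\delta),\qquad Pq_\delta=1-o(\delta^2).$$

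### The deviation inequality

**PROOF OF THEOREM 1.** The definition (2.2) gives $\hat P_nD\le12$, so $\|\hat P_n-P\|_{\mathcal H}\le\sqrt{12}+1$ always. This settles the case $r>1/16$. Assume from now on that $r\le1/16$.

Write $\omega=\omega(r)$ and $\kappa=\kappa_P(\mathcal H)$. Choose $L$ with $Lr+\tau(L)/(Lr)\le\omega$. Then

$$Lr^2\le\omega r,\qquad\tau(L)/L\le\omega r,\qquad\sqrt{\tau(L)}\le\omega,\qquad r^{1/4}\le\omega. \tag{3.3}$$

To each $h\in\mathcal H$ associate

$$g=h1\{H\le L\}-P(h1\{H\le L\}),$$

and let $\mathcal G$ be the resulting class. It has envelope $H+1$, and its members satisfy $|g|\le2L$ and $\|g\|_P\le1$.

We also have $\kappa_P(\mathcal G)\le2\kappa$. Indeed, truncation does not increase $\kappa_P$, by conditional Jensen. Centering adds at most $E|\xi_1|\sup_hP|h|\le\kappa$.

By Lemma 2, outside an event of probability $3e^{-t}$,

$$\|\mu_n\|_{\mathbb K}\le r,\qquad\|\Gamma_n-\Gamma\|\le r,\qquad N/n\le3r^2.$$

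We work on this event. Put $S=n^{-1}\sum_{l\in J}w(Z_l)$. Then $S\ge(1-\sqrt r)(1-3r^2)\ge1-2\sqrt r$, so

$$1/S\le1+4\sqrt r. \tag{3.4}$$

Now $H1\{H>L\}\le D\tau(L)/L$. Also $PD\le1$, and the retained values of $D$ sum to at most $2n$. Hence, for all $h\in\mathcal H$,

$$|S(\hat P_nh-Ph)-\mathbb P_n(wg)|\le\frac32\Bigl\{\frac{3\tau(L)}L+\frac{2LN}n\Bigr\}\le C\omega r.$$

Combining this with Lemma 3 and $\|\hat a\|_{\mathbb K}\le\sqrt r$ gives

$$S\|\hat P_n-P\|_{\mathcal H}\le V_1+\sqrt r\,V_2+C\omega r, \tag{3.5}$$

where

$$V_1=\sup_{g\in\mathcal G,\ r\le\Lambda\le\sqrt r}|\mathbb P_n(g-g_\Lambda)|,\qquad
V_2=\sup_{g\in\mathcal G,\ \|a\|_{\mathbb K}\le1}|(\mathbb P_n-P)(ag)|.$$

The functions in $V_1$ are centered and, by (3.1), bounded by $2L+r^{-1/2}$. Their standard deviations satisfy

$$\|g-g_\Lambda\|_P\le\sigma_g(P,\sqrt r)\le\sigma_{\mathcal H}(P,\sqrt r)+\sqrt{\tau(L)}.$$

Symmetrization and Lemma 4 give $EV_1\le C\kappa/\sqrt n$. By (3.2) and (3.3), with probability at least $1-e^{-t}$,

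$$V_1\le\sigma_{\mathcal H}(P,\sqrt r)\,r+C\omega r+C\kappa/\sqrt n.$$

The centered functions in $V_2$ are bounded by $2L$ and have variance at most 1. Lemma 5, (3.2) and $n^{-1/2}\le r$ give, with probability at least $1-e^{-t}$,

$$V_2\le C(r+Lr^2+\kappa/\sqrt n).$$

Insert both bounds in (3.5), and use (3.4) and $\sigma_{\mathcal H}(P,\sqrt r)\le1$. This proves (2.3). Since $\omega\le3$, (2.4) follows. □

### The limit law

**PROOF OF THEOREM 3.** Let $\mathcal H$ be $P$-Donsker, which includes the case of a single $h\in L_2(P)$. We may center its members. Then $\mathcal H$ is totally bounded in $L_2(P)$ and $\kappa_P(\mathcal H)<\infty$. Moreover, $G=\sup_h|h|$ satisfies $x^2P(G>x)\to0$ [van der Vaart and Wellner (1996), Chapters 2.3 and 2.9].

Take $r=\sqrt{2\log n/n}$. With probability tending to one, Lemma 3 applies and, by the law of large numbers, $N=0$.

Truncate the class on the set $\{G\le\sqrt n\}$. With probability tending to one all observations lie in this set. In addition,

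$$\sqrt n\,P(G1\{G>\sqrt n\})\to0,\qquad P(G^21\{G\le\sqrt n\})=O(\log n).$$

Lemma 5 therefore gives $\sup_h|\mathbb G_n(\hat ah)|=O_p(\sqrt{r\log n})+o_p(1)=o_p(1)$. Since $\sqrt n\,r^{5/4}\to0$ and $\mathbb P_nw\to_p1$, Lemma 3 yields

$$\sqrt n(\hat P_nh-Ph)=\{1+o_p(1)\}\,\mathbb G_n(h-h_\Lambda)+o_p(1) \tag{3.6}$$

uniformly on $\mathcal H$, where $\Lambda=\lambda_n\vee r\to_p0$.

Fix $h$, put $f=\Pi_Ph$, and note that $h_\Lambda=f_\Lambda$. Given $\eta>0$, choose $a\in\mathbb K$ with $\|f-a\|_P\le\eta$. We may take $a\perp\ker\Gamma$, because elements of $\ker\Gamma$ vanish $P$-almost surely as functions. Then

$$\mathbb G_n(h_\Lambda-f)=\mathbb G_n(a_\Lambda-a)+\mathbb G_n(f-a)_\Lambda-\mathbb G_n(f-a).$$

The first term is bounded in absolute value by $\sqrt n\|\mu_n\|_{\mathbb K}\|\Lambda(\Gamma+\Lambda)^{-1}a\|_{\mathbb K}=o_p(1)$. The other two have expected absolute value at most $C\eta$, by Lemma 4 and a variance bound. Since $\eta$ is arbitrary, (2.5) follows.

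Finally, apply Lemma 4 to $\mathcal H_\eta=\{h-h':h,h'\in\mathcal H,\ \|h-h'\|_P\le\eta\}$. The Donsker property implies $W_P(\mathcal H_\eta)\to0$ as $\eta\to0$. Hence the process in (3.6) is asymptotically equicontinuous, and (2.5) identifies its limit. □

## 4. Efficiency

We first establish the optimality of the exponent and the necessity of the moment condition. We then give confidence intervals and compare $\hat P_n$ with other estimators.

### The tangent space and the best exponent

Every score in $\mathbf P$ is orthogonal to the additive functions (BRW, Section 4). Conversely, the path in Lemma 6 is differentiable in quadratic mean with score $s$. Thus the tangent space is the orthogonal complement of the additive functions at every $P\in\mathbf P$.

We need two consequences of Lemma 6. The measure $Q_\delta-q_\delta P$ has mass $o(\delta^2)$. If $\sup_{Q\in\mathbf P}Qh^2<\infty$, Cauchy–Schwarz therefore gives

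$$Q_\delta h-Ph=\delta P(hs)+o(\delta). \tag{4.1}$$

Next, $q_\delta\to1$ uniformly, so Taylor expansion gives

$$P\log q_\delta\sim-\delta^2/2,\qquad P(q_\delta\log q_\delta)\sim\delta^2/2,\qquad P(\log q_\delta)^2=O(\delta^2). \tag{4.2}$$

**PROOF OF THEOREM 2.** *Upper bounds.* Since $W_{P_0}(\mathcal H)\le\kappa_{P_0}(\mathcal H)<\infty$, Sudakov's minoration shows that $\mathcal H$ is totally bounded in $L_2(P_0)$. Given $\eta>0$, there is therefore a finite set $\mathcal A\subset\mathbb K$ with

$$\min_{a\in\mathcal A}\operatorname{Var}_{P_0}(h-a)\le(\sigma+\eta)^2\qquad(h\in\mathcal H).$$

By (D) and (H), the functions $(h-a)^2$ are uniformly integrable over $h\in\mathcal H$, $a\in\mathcal A$ and $P\in\mathbf P$. So the variances of $h-a$ converge uniformly as $P\to P_0$ in total variation. For any $\Lambda_n\to0$ it follows that

$$\limsup_n\sup_{P\in\mathbf P_n}\sigma_{\mathcal H}(P,\Lambda_n)\le\sigma+\eta.$$

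Apply (2.3) with $r=\varepsilon_n/(\sigma+2\eta)$. Here $\omega(r)\to0$ and $n^{-1/2}=o(r)$. For large $n$ the error probability is thus at most

$$5\exp\{-n\varepsilon_n^2/[2(\sigma+2\eta)^2]\}.$$

This holds at $P_0$, and uniformly on $\mathbf P_n$ if $\kappa_P$ is bounded. Now let $\eta\to0$.

*Lower bound in* (ii). We may assume $\sigma>0$. Fix $h\in\mathcal H$ with $\sigma_h=\sigma_h(P_0)>0$. Apply Lemma 6 at $P_0$ with

$$s=\tilde l_h/\sigma_h,\qquad\delta=(1+\eta)\varepsilon_n/\sigma_h.$$

For large $n$ both $Q_{\pm\delta}$ lie in $\mathbf P_n$, and (4.1) gives $Q_\delta h-Q_{-\delta}h>2\varepsilon_n$. The two error probabilities of any estimator therefore sum to at least

$$E_{P_0}\min\Bigl\{\prod_lq_\delta(Z_l),\ \prod_lq_{-\delta}(Z_l)\Bigr\}.$$

By (4.2), Chebyshev's inequality and $n\delta^2\to\infty$, the logarithm of each product is $-(1+o_p(1))n\delta^2/2$. The expectation is thus at least $\exp\{-(1+o(1))n\delta^2/2\}$. Let $\eta\to0$ and take the supremum over $h$.

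*Lower bound in* (i). Keep the same $h$ and $\delta$, and put $\tilde Q=q_\delta P_0/P_0q_\delta$. For large $n$, the event

$$A_n=\{|\hat P_nh-Q_\delta h|\le\eta\varepsilon_n/2\}$$

implies $|\hat P_nh-P_0h|>\varepsilon_n$. By (2.4) for the single function $h$, we have $Q_\delta^n(A_n^c)\le5e^{-cn\varepsilon_n^2}$ for some $c=c(\eta)>0$. Since $\tilde Q^n\le e^{o(n\delta^2)}Q_\delta^n$, it follows that $\tilde Q^n(A_n)\to1$.

By (4.2), $\log(d\tilde Q^n/dP_0^n)=(1+o_p(1))n\delta^2/2$ under $\tilde Q^n$. Changing measure gives $P_0^n(A_n)\ge\exp\{-(1+o(1))n\delta^2/2\}$. Conclude as before. □

### Necessity of the moment condition

**PROOF OF THEOREM 4.** Under (a), choose $D$ by Lemma 1 for the envelope $|h^0|$, and take $T_n=\hat P_nh^0+P_*h$. Theorems 2 and 3 give (c). Clearly (c) implies (b).

Suppose that (b) holds but $h^0\notin L_2(P_1)$ for some $P_1\in\mathbf P$. Put $P=(P_1+P_*)/2$. Normalized truncations of $h^0$ are bounded functions $\phi$ with $\|\phi\|_P=1$ and $P(h^0\phi)$ arbitrarily large. For such a $\phi$ set

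$$\psi=\sum_iE_P(\phi\mid X^{(i)})-(d-1)P\phi,\qquad s=\phi-\psi\,\frac{dP_*}{dP}.$$

The function $s$ is bounded, $\|s\|_P\le4d$, and the signed measure $sP$ has zero marginals. Since $P_*(\psi h^0)=0$, we have $P(hs)=P(h^0s)=P(h^0\phi)$.

We can therefore choose bounded $s_j$ such that $s_jP$ has zero marginals, $\|s_j\|_P\le1$ and $m_j=P(hs_j)\to\infty$. Choose $c_j>0$ with $\sum_jc_j\|s_j\|_\infty\le\frac14$. Let $U=(U_j)$ have independent coordinates, uniform on $[-c_j,c_j]$. Define

$$P_u=\Bigl(1+\sum_ju_js_j\Bigr)P\in\mathbf P,\qquad p_n(u)=\Pr\nolimits_{P_u}(\sqrt n|T_n-P_uh|>M).$$

By (b) and dominated convergence, $M$ can be chosen so that $Ep_n(U)\le\frac18$ for all $n$.

Fix a large $j$, and obtain $U'$ from $U$ by adding $3M/(m_j\sqrt n)$ to the $j$th coordinate. For large $n$, $P_{U'}\in\mathbf P$ and $P_{U'}h-P_Uh=3M/\sqrt n$. The chi-square divergence of $P_{U'}^n$ from $P_U^n$ is at most $\exp(18M^2/m_j^2)-1$. If $j$ is large enough, their total variation distance is at most $\frac14$, and so

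$$p_n(U)+p_n(U')\ge\tfrac34.$$

However, the law of $U'$ converges in total variation to that of $U$. The expectation of the left side is therefore at most $\frac14+o(1)$, a contradiction. □

### Confidence intervals

**PROPOSITION 1.** *Assume* (E), (D) *and* (H) *with $\mathcal H=\{h\}$. Let $1\le t\le n/2$, $r=\sqrt{2t/n}$, $L=r^{-1/8}$ and $y=h1\{H\le L\}$. Define*

$$\hat\sigma^2=\min_{a\in\mathbb K}\{\operatorname{Var}_{\mathbb P_n}(y-a)+\sqrt r\|a\|_{\mathbb K}^2\}.$$

*For every $P\in\mathbf P$, the interval*

$$\hat P_nh\pm r\bigl\{\hat\sigma+7r^{1/8}+\sqrt{\tau(L)}+C\omega(r)+Ct^{-1/2}\bigr\}$$

*covers $Ph$ with probability at least $1-7e^{-t}$. If $t\to\infty$ and $t/n\to0$, its half-width is $\{\sigma_h(P)+o_p(1)\}\sqrt{2t/n}$.*

**PROOF.** Apply Lemma 2(i) to $v=(y/(4L),e/2)$ and to $v\otimes v$. With probability at least $1-2e^{-t}$, the empirical and true covariance operators of $v$ differ by at most $2r$.

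The minimizers defining $\hat\sigma^2$ and $\sigma_y^2(P,\sqrt r)$ both satisfy $\|a\|_{\mathbb K}^2\le L^2/\sqrt r$. Since $y-a=\langle(4L,-2a),v\rangle$,

$$|\hat\sigma^2-\sigma_y^2(P,\sqrt r)|\le2r(16L^2+4L^2/\sqrt r)\le40r^{1/4}.$$

Hence $|\hat\sigma-\sigma_h(P,\sqrt r)|\le7r^{1/8}+\sqrt{\tau(L)}$. This gives the width, and with Theorem 1 it gives the coverage. □

### Efficiency comparisons

Take $d=2$, uniform marginals, and the indicators of rectangles $[0,x]\times[0,y]$ with rational corners. At independence,

$$\sigma_{\mathcal H}^2=\max_{x,y}\,x(1-x)y(1-y)=1/16.$$

The sup-norm error of our distribution function estimator thus exceeds $\varepsilon_n$ with probability $\exp\{-(8+o(1))n\varepsilon_n^2\}$. For the empirical distribution function, a rectangle of probability $\frac12$ shows that the constant is at most 2.

For heavy-tailed $h$ the difference is greater than a constant in the exponent. Part (ii) below is a version of the observation of Bahadur and Savage (1956).

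**PROPOSITION 2.** (i) *Under the hypotheses of Theorem 1 of BRW, their estimator $\hat\theta_n$ satisfies, for large $n$,*

$$\Pr(|\hat\theta_n-Ph|>1)\ge\tfrac1{10}P(|h|>5n).$$

(ii) *Suppose $P|h|<\infty$ and $Pe^{ch}=\infty$ for all $c>0$. Let $T_n$ be consistent for $Qh$ at every $Q$ with bounded $dQ/dP$, whatever its marginals. Then $n^{-1}\log\Pr_P(|T_n-Ph|>\varepsilon)\to0$ for every $\varepsilon>0$.*

**PROOF.** (i) The estimator $\hat\theta_n$ is a weighted sum of the $h(Z_l)$. The weight of an observation depends only on its cell and on the table of counts $N_{ij}$. Let $p_{ij}$ be the cell probabilities. Let $A$ be the event that all weights are at least $1/(2n)$ and all $N_{ij}\ge np_{ij}/2$. Lemmas 2 and 3 of BRW give $\Pr(A)\to1$. By exchangeability,

$$\Pr(A\mid Z_1\in\text{cell }ij)=E(1_AN_{ij})/(np_{ij})\ge\Pr(A)/2.$$

Replace $Z_1$ by a conditionally independent draw $Z_1'$ from the same cell. This preserves both the table and the law of the sample. Since $\min_{ij}np_{ij}\to\infty$, Markov's inequality shows that, for large $n$, $|h(Z_1')|\le n$ with conditional probability at least $\frac12$ in every cell.

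If this happens, $A$ occurs and $|h(Z_1)|>5n$, then the two estimates differ by more than 2. The three events are independent given the cell of $Z_1$. Therefore

$$2\Pr(|\hat\theta_n-Ph|>1)\ge\tfrac14\Pr(A)\,P(|h|>5n).$$

(ii) There are $x\to\infty$ along which $x^{-1}\log P(h>x)\to0$. For such $x$ put

$$Q=(1-\beta)P+\beta P(\cdot\mid h>x),\qquad\beta=2\varepsilon/(x-Ph).$$

Then $Qh-Ph\ge2\varepsilon$. By convexity, the Kullback–Leibler divergence satisfies $K(Q,P)\le-\beta\log P(h>x)\to0$.

Consistency at $Q$ gives $\Pr_Q(|T_n-Ph|>\varepsilon)\to1$. The law of large numbers for the log likelihood ratio then yields

$$\liminf_nn^{-1}\log\Pr\nolimits_P(|T_n-Ph|>\varepsilon)\ge-K(Q,P).\qquad\square$$

By Remark 2, the estimators in (ii) cannot satisfy (1.1). As an example for (i), let $h(x,y)=xy$, with independent Student coordinates on five degrees of freedom. The BRW estimator errs by more than 1 with probability at least $cn^{-5}$. By (2.4), the corresponding probability for $\hat P_nh$ is at most $5e^{-c'n}$.

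## 5. Proofs of the lemmas

**PROOF OF LEMMA 1.** (i) Let $m$ be one minus the mass of $\nu$. Take $Q=\nu$ if $m=0$. Otherwise take

$$Q=\nu+m^{1-d}\bigotimes_{i=1}^d(F_i-\nu_i).$$

(ii) On Polish spaces the first assertion can be deduced from the duality theory of Kellerer (1984). We give a direct argument.

First, $\sup_PPH^2<\infty$. Otherwise we could choose $P_k$ with $P_kH^2\ge2^k$, and $\sum_k2^{-k}P_k$ would violate the hypothesis. In particular, $\sup_PP(H>L)\to0$.

Suppose the first assertion fails. Then for some $c>0$ there are measures $\nu$ of arbitrarily small mass, each dominated by a member of $\mathbf P$, with $2c\le\nu H^2<\infty$. Choose such measures $\nu_k$ and numbers $\eta_k>0$ recursively so that:

- $\nu_k(A)\le\eta_k$ implies $\nu_k(H^21_A)\le c$;
- for $l>k$, the mass of $\nu_l$ is at most $4^{-l}\eta_k/d$.

Let $f_{li}\le1$ be the density of the $i$th marginal of $\nu_l$ with respect to $F_i$. Put $B_{li}=\{f_{li}>2^{-l}\}$ and

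$$A_k=\bigcup_{l>k}\bigcup_{i}\{z:x_i\in B_{li}\}.$$

By Markov's inequality, $\nu_k(A_k)\le\sum_{l>k}\sum_iF_i(B_{li})\le\eta_k$. Hence the restriction $\nu_k'$ of $\nu_k$ to $A_k^c$ satisfies $\nu_k'H^2\ge c$.

The $i$th marginal density of $\nu_k'$ is at most 1. It can exceed $2^{-k}$ only on $B_{ki}\setminus\bigcup_{l>k}B_{li}$, and these sets are disjoint in $k$. So $\frac12\sum_k\nu_k'$ has marginals dominated by the $F_i$. By (i), some $Q\in\mathbf P$ has $QH^2=\infty$, a contradiction.

For the last assertion, choose $L_k\uparrow\infty$ with $\sup_PP(H^21\{H>L_k\})\le2^{-k}$. Put

$$D_0=H^2\Bigl(1+\sum_k1\{H>L_k\}\Bigr),\qquad c_0=1+\sup_PPD_0<\infty.$$

Then $D=D_0/c_0$ and $H/\sqrt{c_0}$ satisfy (D) and (H). □

**PROOF OF LEMMA 2.** (i) The expectation bound follows from the second moment. Changing one observation changes the norm by at most $1/n$. By the bounded differences inequality, the norm exceeds its mean by $r/2$ with probability at most $e^{-nr^2/2}=e^{-t}$. Finally, $1/(2\sqrt n)\le r/2$. For $\Gamma_n$, take $v=e\otimes e$ with the Hilbert–Schmidt norm.

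(ii) Put $L=n/(3t)$. The sum $\sum_l\min\{D(Z_l)/L,1\}$ has independent terms in $[0,1]$ and mean at most $3t$. By Chernoff's bound it exceeds $6t$ with probability at most $e^{-t}$. If it does not, at most $6t$ of the $D(Z_l)$ exceed $L$, and the others sum to at most $6tL=2n$. Then $N\le6t$. □

**PROOF OF LEMMA 3.** By (2.1), $\mathbb P_n(wa)=-\lambda_n\langle\hat a,a\rangle$ for all $a\in\mathbb K$. By (3.1) and $Pg=0$, we have $P\{w(g-g_\Lambda)\}=\Lambda\langle\hat a,g_\Lambda\rangle$. Hence

$$\mathbb P_n(wg)=(\mathbb P_n-P)\{w(g-g_\Lambda)\}+(\Lambda-\lambda_n)\langle\hat a,g_\Lambda\rangle.$$

The difference to be bounded is therefore

$$-\langle(\Gamma_n-\Gamma)\hat a,g_\Lambda\rangle+(\Lambda-\lambda_n)\langle\hat a,g_\Lambda\rangle.$$

Both $\|\Gamma_n-\Gamma\|$ and $\Lambda-\lambda_n$ lie in $[0,r]$. Moreover,

$$\|\hat a\|_{\mathbb K}\|g_\Lambda\|_{\mathbb K}\le\lambda_n\Lambda^{-1/2}\|g\|_P\le r^{1/4}\|g\|_P.\qquad\square$$

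**PROOF OF LEMMA 4.** The central limit theorem on finite subclasses, together with Fatou's lemma, gives $W_P(\mathcal G)\le\kappa_P(\mathcal G)$.

Let $W'$ be an isonormal process on $\mathbb K$, independent of $W$. For every $a\in\mathbb K$,

$$\mathbb P_na^2\le\|a\|_P^2+\|\Gamma_n-\Gamma\|\,\|a\|_{\mathbb K}^2.$$

Symmetrize, and apply the Sudakov–Fernique inequality conditionally on the data, with index set $\{\pm g_\Lambda\}$. Since $E\|\Gamma_n-\Gamma\|^{1/2}\le n^{-1/4}$, we obtain

$$E\sup_{g,\Lambda\ge r}|\mathbb G_ng_\Lambda|\le CE\sup_{g,\Lambda\ge r}|W(g_\Lambda)|+Cn^{-1/4}E\sup_{g,\Lambda\ge r}|W'(g_\Lambda)|. \tag{a}$$

The operator $\Gamma$ has finite trace. Let $\gamma_1^2\ge\gamma_2^2\ge\cdots$ be its positive eigenvalues, with $\gamma_j>0$ and orthonormal eigenvectors $b_j$. The functions $\phi_j=b_j(\cdot)/\gamma_j$ are orthonormal in $L_2(P)$, and

$$W(g_\Lambda)=\sum_j\frac{\gamma_j^2}{\gamma_j^2+\Lambda}P(g\phi_j)W(\phi_j),\qquad
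W'(g_\Lambda)=\sum_j\frac{\gamma_j}{\gamma_j^2+\Lambda}P(g\phi_j)W'(b_j).$$

Both $(W(\phi_j))$ and $(W'(b_j))$ are iid standard normal sequences. As functions of $\gamma\in[0,\infty)$, the two multipliers vanish at zero and have total variation $1$ and $\Lambda^{-1/2}$ respectively. By summation by parts, the two expectations on the right of (a) are thus at most $M$ and $r^{-1/2}M$, where

$$M=E\sup_k\sup_g\Bigl|\sum_{j\le k}P(g\phi_j)W(\phi_j)\Bigr|.$$

The summands are independent and symmetric. Lévy's maximal inequality therefore bounds $M$ by twice the supremum over $k$ of the corresponding expectations. The $k$th partial sum equals $E\{W(g)\mid W(\phi_1),\dots,W(\phi_k)\}$, so Jensen's inequality gives $M\le2W_P(\mathcal G)$. Finally, $n^{-1/4}r^{-1/2}\le1$. □

**PROOF OF LEMMA 5.** For $a,a'$ in the unit ball of $\mathbb K$ and $g,g'\in\mathcal G$, we have pointwise

$$(ag-a'g')^2\le2(g-g')^2+2G^2(a-a')^2.$$

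The class of products is symmetric. After symmetrization, compare conditionally on the data with the Gaussian process

$$\sqrt{2/n}\sum_l\{\xi_lg(Z_l)+\xi_l'G(Z_l)a(Z_l)\},$$

where $(\xi_l')$ is an independent copy of $(\xi_l)$. Its expected supremum is at most

$$\sqrt2\,\kappa_P(\mathcal G)+\sqrt2\,E\Bigl\|n^{-1/2}\sum_l\xi_l'G(Z_l)e(Z_l)\Bigr\|_{\mathbb K}\le\sqrt2\{\kappa_P(\mathcal G)+\|G\|_P\}.\qquad\square$$

**PROOF OF LEMMA 6.** We truncate the score and then repair the marginals. The repair follows the rounding procedure of Altschuler, Weed and Rigollet (2017).

For fixed $b>0$,

$$P(|s|1\{|\delta s|>b\})\le\frac{|\delta|}bP(s^21\{|\delta s|>b\})=o(\delta).$$

Choose $b=b(\delta)\to0$ so slowly that this remains true and $b/|\delta|\to\infty$. Put

$$s_\delta=s1\{|\delta s|\le b\},\qquad v_i=\delta E_P(s_\delta\mid X^{(i)}),\qquad q_\delta=(1+\delta s_\delta)\prod_i(1-|v_i|).$$

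Then $|v_i|\le b$. Since $E_P(s\mid X^{(i)})=0$, we also have $P|v_i|=o(\delta^2)$.

The $i$th marginal density of $q_\delta P$ is at most $(1+v_i)(1-|v_i|)\le1$. Lemma 1(i) therefore supplies $Q_\delta\in\mathbf P$ with $Q_\delta\ge q_\delta P$.

Finally, $|q_\delta-1-\delta s_\delta|\le2\sum_i|v_i|$. The right side tends to zero uniformly and has $L_1(P)$ norm $o(\delta^2)$, so its $L_2(P)$ norm is $o(\delta)$. The three assertions now follow from $|\delta s_\delta|\le b$, $\|s_\delta-s\|_P\to0$ and $\delta Ps_\delta=o(\delta^2)$. □
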